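\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{frontmatter}

\title{A Dichotomy for Diffusion Maps on the Lorenz and H\'enon Attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Diffusion maps is often applied to data from chaotic systems, although its convergence theory assumes a manifold. We prove that local and nonlocal kernels behave in opposite ways on such data. We consider the SRB measure of the classical Lorenz attractor, and every compactly supported mixing SRB measure of an area-contracting $C^2$ diffeomorphism of the plane, such as a H\'enon map. Take a kernel with exponential decay, with either the bistochastic normalization or the Coifman--Lafon normalization of exponent $1/2$, and data that resolve the measure below the bandwidth. As the bandwidth tends to zero, every eigenvalue of the diffusively scaled graph Laplacian tends to zero, and any fixed number of leading eigenvectors become statistically independent of the data point. In particular, they have no nonconstant limit. We then construct a fractional diffusion map that uses neither a dimension nor a geodesic distance, and prove that it is spectrally consistent for every compactly supported probability measure on $\R^n$. This requires only weak convergence of the empirical measures inside a bounded set, with no relation between bandwidth and sample size. The bandwidth error is bounded by a power of the bandwidth, uniformly over all measures.
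\end{abstract}

\end{frontmatter}

\section{Introduction}

Kernel methods build a basis of functions on a data set from the leading eigenvectors of a normalized kernel matrix. When the data lie on a manifold and the bandwidth tends to zero, the diffusion maps basis \cite{CL} converges to the eigenfunctions of a weighted Laplacian \cite{GTS,WR}. This is why a few eigenvectors can be expected to represent smooth observables. Such bases are also used to forecast chaotic systems, with the Lorenz equations as a standard test \cite{BGH}. There the data lie on a fractal attractor and follow a singular measure, so the manifold theory does not say what is being computed.

Antil, Berry and Harlim \cite{ABH} divided kernels on manifolds into \emph{local} kernels, with exponential decay, and \emph{nonlocal} kernels, with polynomial decay. They proposed extending both classes to metric measure spaces and named chaotic data as the motivation. They also suggested that local kernels might recover an intrinsic Laplacian on such spaces up to a scalar. We take up this problem for the two best known families of strange attractors, neither of which is uniformly hyperbolic.

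For local kernels our answer is negative (Theorem~\ref{collapse}). It covers the classical Lorenz attractor and all mixing Sinai--Ruelle--Bowen (SRB) measures on nowhere dense attractors of $C^2$ diffeomorphisms in the plane. Even with infinitely many data, the first $k$ diffusion coordinates of a random point become independent of that point as the bandwidth tends to zero. Multiplying the Laplacian by a scalar cannot help, since it does not change the eigenvectors. The theorem concerns the two standard normalizations whose limiting diffusion on a manifold preserves the sampling measure. It does not cover the density-removing normalization used in \cite{ABH}, or the density-adapted bandwidths used in \cite{BGH}.

For nonlocal kernels our answer is positive and needs no dynamics (Theorems~\ref{bias} and~\ref{consistency}). The algorithm of \cite{ABH} has to be changed, because it requires an intrinsic dimension and graph distances. We show that on the planar attractors these distances diverge for almost every pair of points. We instead superpose normalized local kernels over a range of bandwidths. The resulting operator of order $\beta\in(0,2)$ has discrete spectrum for every compactly supported measure. Its eigenvalues and eigenspaces are continuous under weak convergence of measures on a bounded set, so the data may come from a single orbit.

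Earlier work beyond manifolds rests on other hypotheses. Spectral convergence is known for intersecting manifolds \cite{BuS}. Subsequential limits of local kernel energies on metric spaces are constructed in \cite{KS}, and under doubling and Poincar\'e inequalities in \cite{ARB}. We show that the measures considered here satisfy no Poincar\'e inequality. Alikhanloo and Hinz \cite{AH} construct Laplacians along the unstable leaves of hyperbolic attractors, without reference to data. On the positive side, \cite{vLBB,BIK} prove spectral stability at a fixed bandwidth, and \cite{CKK} approximates jump processes on doubling spaces. Our positive result removes the bandwidth and makes no doubling assumption.

The main difficulty is to show that the local eigenvalues vanish. In the plane we prove that a rectifiable path in the attractor cannot leave the unstable manifold of a typical point (Theorem~\ref{paths}). For related topological results see \cite{CP} on the tree structure of dissipative maps and \cite{BCH} on path components of tent map inverse limits. We then use the link between spectral gaps and concentration of measure \cite{GM}. For the Lorenz attractor we combine tangential gradients with respect to a measure \cite{BBS}, a theorem of De Philippis and Rindler \cite{DPR} (used in a similar way in \cite{LPR}), and a second moment bound for the backward derivative of the flow. The nonlocal estimate is a hole-filling argument \cite{Wid} across bandwidths, in the spirit of \cite{KMS}.

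Section~\ref{prelim} fixes notation and states the facts from ergodic theory that we use. Section~\ref{dichotomy} states the dichotomy, proves its nonlocal half, and reduces its local half to two properties of the measure. Sections~\ref{planar} and~\ref{lorenz} verify these properties for planar attractors and for the Lorenz attractor. Section~\ref{conclusion} lists open problems, and the appendix proves four elementary lemmas.

\section{Notation and preliminaries}\label{prelim}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\|\cdot\|$ for $L^2$ and operator norms. The bandwidth $\eps$ is a length, so it corresponds to $\sqrt\eps$ in \cite{ABH}. Positive constants $c,C$ may change from line to line and never depend on $\eps$. For probability measures, $W_\infty(\nu,\mu)\le\delta$ means that there are random variables $X\sim\mu$ and $Y\sim\nu$ with $|X-Y|\le\delta$. The following estimate replaces all regularity assumptions on the measure.

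\begin{lemma}[Covering estimate]\label{cover}
For $a>0$ there is $C=C(n,a)$ such that, for every probability measure $\nu$ on $\R^n$, every $r>0$ and every $y\in\R^n$,
\[ \int \frac{e^{-a|x-y|/r}}{\nu(B(x,r))}\,d\nu(x)\le C. \]
\end{lemma}

The proof is in \ref{proofs}. By decreasing $a$, we may also insert any fixed positive power of $|x-y|/r$ in the integrand.

\subsection{Strange attractors}

An ergodic invariant probability measure of a planar diffeomorphism is an \emph{SRB measure} if it has one positive and one negative Lyapunov exponent, and its conditional measures on unstable manifolds are absolutely continuous.

\begin{definition}[Planar strange attractor]\label{defplanar}
Let $T$ be a $C^2$ diffeomorphism between open subsets of $\R^2$. Let $\Lambda=T\Lambda$ be a compact set with empty interior whose complement has finitely many components, and let $\mu$ be a mixing SRB measure on $\Lambda$. We call $(\Lambda,\mu)$ a planar strange attractor.
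\end{definition}

\begin{lemma}[Examples]\label{examples}
The conditions on $\Lambda$ hold in each of the following cases.
\begin{enumerate}
\item[(a)] $\Lambda$ is a compact invariant set of a diffeomorphism of $\R^2$ with $|\det DT|<1$.
\item[(b)] $\Lambda=\bigcap_{m\ge0}T^mN$ has empty interior, where $N$ is compact and $TN\subset\operatorname{int}N$.
\end{enumerate}
\end{lemma}

The proof is in \ref{proofs}. Case (a) includes every H\'enon map $(x,y)\mapsto(1-ax^2+y,bx)$ with $0<|b|<1$. These maps have mixing SRB measures for a set of parameters of positive measure \cite{BC,BY}.

We use three standard facts about mixing SRB measures \cite{LS,Led,LY}.
\begin{enumerate}
\item[(S1)] For a.e.\ $x$, the unstable manifold $W^u(x)$ is an injectively immersed $C^1$ line, tangent at $x$ to the expanding direction. Moreover $TW^u(x)=W^u(Tx)$, and $\diam T^{-m}I\to0$ for each compact subarc $I\subset W^u(x)$.
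\item[(S2)] There are measurable partitions $\xi_1,\xi_2,\dots$ whose atoms $\xi_m(x)$ are, for a.e.\ $x$, open arcs of finite length increasing to $W^u(x)$. The conditional measure on each atom has a density with respect to arclength that lies between two positive constants depending on the atom.
\item[(S3)] The measure has positive entropy and no atoms. A function that is measurable with respect to every $\xi_m$ is constant a.e.
\end{enumerate}
The partitions in (S2) are the forward images of a Ledrappier--Strelcyn partition whose atoms have been split into arcs. The last statement in (S3) holds because the sets saturated by unstable manifolds form the Pinsker algebra \cite{LY}, and a mixing SRB measure is Bernoulli \cite{Led}.

\begin{definition}[Lorenz attractor]\label{deflorenz}
Let $\varphi_t$ be the flow of a smooth vector field $V$ on $\R^3$, and let $\mu$ be an ergodic invariant probability measure on a compact invariant set $\Lambda$ of zero volume. We call $(\Lambda,\mu)$ a Lorenz attractor if the following hold.
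\begin{enumerate}
\item[(L1)] The only equilibrium in $\Lambda$ is the origin, with eigenvalues $-\gamma_{ss}<-\gamma_s<0<\gamma_u$. There is a continuous invariant plane field $E$ on $\Lambda$ that contains $V$, and there is $\chi>0$, such that $|\det(D\varphi_t|_E)|\ge ce^{\chi t}$ for $t\ge0$. The plane $E(0)$ is spanned by the eigenvectors of $\gamma_u$ and $-\gamma_s$.
\item[(L2)] There is a measurable partition $\xi$ into strong unstable arcs of finite length on which $\mu$ has absolutely continuous conditional measures. At a.e.\ point, $E$ is spanned by $V$ and the tangent to the arc.
\item[(L3)] The measure $\mu$ is the suspension of a probability measure $\mu_\Sigma$ on a compact cross-section $\Sigma\not\ni0$, and the return time satisfies $\mu_\Sigma(\tau>t)\le Ce^{-\gamma_ut}$.
\end{enumerate}
\end{definition}

These properties are known for the Lorenz equations with the classical parameters $(10,28,8/3)$. Tucker \cite{Tuc} proved that the attractor and its SRB measure exist, and the attractor has zero volume because $\operatorname{div}V<0$. Property (L1) is singular hyperbolicity \cite{Tuc,MPP}, and (L2) is the SRB property \cite{APPV}. For (L3), the stable foliation is $C^{1+\alpha}$ \cite{AM}. The quotient of $\mu_\Sigma$ by this foliation has a bounded density \cite{Kel,APPV}, and $\tau=\gamma_u^{-1}\log(1/|s|)+O(1)$ in the quotient coordinate $s$ \cite{AMV}. For these parameters,
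\begin{equation}\label{ratio}
\gamma_u=\frac{\sqrt{1201}-11}{2}>11>\frac{16}{3}=2\gamma_s .
\end{equation}

Finally, recall that a normal $1$-current on $\R^n$ is a finite vector measure $S=\vec S\,|S|$ whose divergence is a finite measure.

\begin{theorem}[De Philippis--Rindler {\cite[Corollary 1.12]{DPR}}]\label{dpr}
Let $S_1,\dots,S_n$ be normal $1$-currents on $\R^n$, and let $\sigma$ be a finite measure with $\sigma\ll|S_i|$ for all $i$. If $\vec S_1,\dots,\vec S_n$ span $\R^n$ at $\sigma$-a.e.\ point, then $\sigma$ is absolutely continuous with respect to Lebesgue measure.
\end{theorem}

\section{The dichotomy for chaotic data}\label{dichotomy}

\subsection{Local kernels}

\begin{definition}[Local kernel]
A family $K_\eps$ of continuous symmetric kernels on a neighborhood of $\Lambda$ is local if, for some $a,c,C>0$,
\[ c\,\mathbf 1_{\{|x-y|\le2\eps\}}\le K_\eps(x,y)\le Ce^{-a|x-y|/\eps}. \]
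\end{definition}

This includes the kernels $\exp(-|\iota(x)-\iota(y)|^\alpha/\eps^\alpha)$ of \cite{ABH} for every $\alpha\ge1$ and every bi-Lipschitz observation map $\iota$, such as a delay embedding.

Let $\nu$ be a compactly supported probability measure that represents the data. We take positive weights $w$ on $\supp\nu$ in one of two ways:
\begin{equation}\label{norms}
w(x)=\Big(\int K_\eps(x,y)\,d\nu(y)\Big)^{-1/2}
\quad\text{or}\quad
w(x)\int K_\eps(x,y)w(y)\,d\nu(y)=1 .
\end{equation}
The first is the normalization of \cite{CL} with exponent $1/2$. The second is the bistochastic normalization \cite{MC,WR}. Set
\begin{gather*}
W(x,y)=w(x)K_\eps(x,y)w(y),\qquad D(x)=\int W(x,y)\,d\nu(y),\\
Hf(x)=\frac1{D(x)}\int W(x,y)f(y)\,d\nu(y).
\end{gather*}
The Markov operator $H$ is self-adjoint on $L^2(D\nu)$, and it is compact by Lemma~\ref{weights} below. Let $1=\eta_0\ge\eta_1\ge\cdots$ be its leading eigenvalues, with orthonormal eigenfunctions $\psi_j$ and $\psi_0$ constant. The graph Laplacian eigenvalues are $\lambda_j=(1-\eta_j)/\eps^2$. They are the min--max values on $L^2(D\nu)$ of
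\[ \mathcal E_\eps(f)=\frac1{2\eps^2}\iint|f(x)-f(y)|^2\,W(x,y)\,d\nu(x)\,d\nu(y). \]

\begin{theorem}[Collapse of local diffusion maps]\label{collapse}
Let $(\Lambda,\mu)$ be a planar strange attractor, or a Lorenz attractor with $\gamma_u>2\gamma_s$, such as the classical one. Use any local kernel, either normalization in \eqref{norms}, and data measures $\nu=\nu_\eps$ with $W_\infty(\nu_\eps,\mu)\le\eps/4$. Then for every $k\ge1$ and every continuous function $g$, the following hold as $\eps\to0$.
\begin{enumerate}
\item[(a)] $\lambda_k\to0$.
\item[(b)] $\Cov_{\nu_\eps}\big(\Phi(\psi_1,\dots,\psi_k),g\big)\to0$, uniformly over all $1$-Lipschitz functions $\Phi:\R^k\to[-1,1]$.
\item[(c)] For the bistochastic normalization, $\int\psi_k\,g\,d\nu_\eps\to0$.
\end{enumerate}
\end{theorem}

The choice $\nu_\eps=\mu$ corresponds to infinitely many data. Finite samples are treated in Section~\ref{data}. By (b), no subsequence of $\psi_k$ converges in probability to a nonconstant function on $(\Lambda,\mu)$. By (c), the least squares fit of an observable by $\psi_0,\dots,\psi_k$ tends to the mean of the observable in the bistochastic case.

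We will derive the theorem from two properties of a compactly supported measure $\mu$ on $\R^n$.
\begin{enumerate}
\item[(I)] For all $k$ and $\delta>0$ there is a $(k+1)$-dimensional subspace of $C^1_c(\R^n)$ whose nonzero elements satisfy $\int|\nabla f|^2d\mu<\delta\int f^2d\mu$.
\item[(II)] Suppose that, along a sequence $\eps\to0$, we have $|f_\eps|\le1$, $G_\eps\ge0$, $\int G_\eps\,d\mu\to0$, and
\begin{equation}\label{haj}
|f_\eps(x)-f_\eps(x')|\le\eps\big(G_\eps(x)+G_\eps(x')\big)
\end{equation}
for all $x,x'$ in a set of full measure with $|x-x'|\le\eps/2$. Then every weak limit point of $f_\eps$ in $L^2(\mu)$ is constant.
\end{enumerate}
Inequality \eqref{haj} is a single-scale version of the gradient inequality of Haj\l asz \cite{Haj}.

\begin{proposition}[Collapse criterion]\label{criterion}
If $\mu$ satisfies (I) and (II), then the conclusions of Theorem~\ref{collapse} hold.
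\end{proposition}

For the proof, partition $\R^n$ into congruent cubes $Q$ of diameter $\eps$, and define on $\supp\nu$
\[ m(x)=\nu(B(x,\eps)),\qquad M(x)=\int e^{-a|x-y|/\eps}d\nu(y),\qquad\omega=M/m . \]
Note that $M(x')\le e^{a|x-x'|/\eps}M(x)$, and that $\int\omega\,d\nu\le C$ by Lemma~\ref{cover}. The next lemma is proved in \ref{proofs}.

\begin{lemma}[Weight bounds]\label{weights}
For both normalizations $H$ is compact and, with constants independent of $\nu$,
\begin{gather}
\int_Q\int_{Q'}W\,d\nu\,d\nu\le Ce^{-a\dist(Q,Q')/\eps}\big(\nu(Q)+\nu(Q')\big),\label{Wup}\\
W(x,y)\ge c/M(x)\quad\text{if }|x-y|\le2\eps.\label{Wlow}
\end{gather}
In particular $D\ge c/\omega$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{criterion}]
(a) Let $f\in C^1_c(\R^n)$, let $\varpi$ be the modulus of continuity of $\nabla f$, and put $g_Q=\inf_Q|\nabla f|$. For $x\in Q$, $y\in Q'$ and $u=\dist(Q,Q')/\eps$,
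\[ |f(x)-f(y)|^2\le2\eps^2(u+2)^2\big(\min(g_Q,g_{Q'})^2+\varpi((u+2)\eps)^2\big). \]
We sum over the cubes using \eqref{Wup}. The terms containing $\varpi$ tend to zero by dominated convergence, so
\[ \mathcal E_\eps(f)\le C\int|\nabla f|^2d\nu+o(1). \]
Next, the bound $f(x)^2\le2f(y)^2+2\sup|\nabla f|^2|x-y|^2$ and Lemma~\ref{cover} give $\int f^2\omega\,d\nu\le C\int f^2d\nu+O(\eps^2)$. Since $D\ge c/\omega$, the Cauchy--Schwarz inequality yields
\[ \int f^2D\,d\nu\ge\frac{c\,(\int f^2d\nu)^2}{\int f^2d\nu+O(\eps^2)} . \]
The constants $c,C$ do not depend on $f$, and the error terms are uniform on bounded subsets of a finite-dimensional space. Since $\nu_\eps\to\mu$ weakly, the min--max principle applied to the subspace in (I) gives $\limsup\lambda_k\le C\delta$. As $\delta$ is arbitrary, (a) follows.

(b) Let $f=\Phi(\psi_1,\dots,\psi_k)$, where $\Phi$ may depend on $\eps$. Then $|f|\le1$ and $\mathcal E_\eps(f)\le\lambda_1+\dots+\lambda_k\to0$. Put
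\[ \Gamma(x)=\eps^{-2}\int|f(x)-f(y)|^2\,W(x,y)\,d\nu(y). \]
Let $x,x'\in\supp\nu$ satisfy $|x-x'|\le\eps$, labelled so that $\omega(x)\le\omega(x')$. For $z\in\{x,x'\}$ we have $B(x,\eps)\subset B(z,2\eps)$, so \eqref{Wlow} gives
\[ \frac1{m(x)}\int_{B(x,\eps)}|f(z)-f(y)|^2d\nu(y)\le C\eps^2\Gamma(z)\frac{M(z)}{m(x)}\le C\eps^2\Gamma(z)\omega(z). \]
Comparing $f(x)$ and $f(x')$ with the average of $f$ over $B(x,\eps)$, we obtain
\[ |f(x)-f(x')|\le\eps(G(x)+G(x')),\qquad G=C(\omega\Gamma)^{1/2}. \]
By the Cauchy--Schwarz inequality, $\int G\,d\nu\le C\mathcal E_\eps(f)^{1/2}\to0$.

Choose $X\sim\mu$ and $Y\sim\nu$ with $|X-Y|\le\eps/4$. Set $f_\eps(x)=\mathbb E[f(Y)\mid X=x]$ and $G_\eps(x)=\mathbb E[G(Y)\mid X=x]$. These functions satisfy the hypotheses of (II). By weak compactness, $\Cov_\mu(f_\eps,g)\to0$. Since $g$ is uniformly continuous near $\supp\mu$, we have $\Cov_\nu(f,g)=\Cov_\mu(f_\eps,g)+o(1)$. This proves (b).

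(c) Here $D=1$, so $\psi_k$ has mean zero and norm one in $L^2(\nu)$. Truncating it at $\pm A$ changes it by at most $1/A$ in $L^1(\nu)$. Apply (b) to the truncation and then let $A\to\infty$.
\end{proof}

Theorem~\ref{collapse} follows from this criterion and Propositions~\ref{planarI}, \ref{planarII} and~\ref{lorenzprop}.

\subsection{Nonlocal kernels}

Fix $\beta\in(0,2)$ and let $\nu$ be any compactly supported probability measure on $\R^n$. For $0<r\le1$ define
\begin{gather*}
q_r(x)=\int e^{-|x-y|/r}d\nu(y),\qquad p_r(x,y)=\frac{e^{-|x-y|/r}}{q_r(x)},\\
P_rf(x)=\int p_r(x,y)f(y)\,d\nu(y),\\
e_r(f)=\iint|f(x)-f(y)|^2p_r(x,y)\,d\nu(x)\,d\nu(y).
\end{gather*}

\begin{definition}[Multiscale fractional kernel]
For $0\le\eps<1$ let
\[ J^\eps_\nu(x,y)=\int_\eps^1r^{-\beta}\big(p_r(x,y)+p_r(y,x)\big)\frac{dr}r,\qquad
\mathcal J^\eps(f)=\int_\eps^1r^{-\beta}e_r(f)\frac{dr}r . \]
We write $L^\eps_\nu$ for the self-adjoint operator on $L^2(\nu)$ associated with the form $\mathcal J^\eps$ on the domain $\{\mathcal J^\eps<\infty\}$, and $R^\eps_\nu=(1+L^\eps_\nu)^{-1}$.
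\end{definition}

For $\eps>0$ the form is bounded, and $L^\eps_\nu f(x)=\int(f(x)-f(y))J^\eps_\nu(x,y)\,d\nu(y)$. The form $\mathcal J^0$ is closed, being a supremum of bounded forms. It is densely defined, because Lemma~\ref{cover} gives $e_r(f)=O(r^2)$ for Lipschitz $f$.

If $\nu(B(x,r))\asymp r^d$ on $\supp\nu$ for $r\le1$, then $q_r\asymp r^d$ there, and $J^\eps_\nu(x,y)\asymp(\eps+|x-y|)^{-d-\beta}$ for $\eps\le1/2$. This is the polynomial profile of \cite{ABH}. However, the definition does not mention $d$, and no such exponent has to exist.

\begin{lemma}[Smoothing]\label{smoothing}
With $C=C(n)$, for all $f\in L^2(\nu)$,
\begin{gather}
\|f-P_rf\|^2\le e_r(f)\le C\|f\|^2,\label{sm1}\\
e_s(P_rf)\le C(s/r)^2e_r(f)\qquad\text{for }s\le r/8.\label{sm2}
\end{gather}
\end{lemma}

\begin{proof}
The first inequality is Jensen's. Since $q_r(x)\ge e^{-1}\nu(B(x,r))$, Lemma~\ref{cover} gives $\int p_r(x,y)\,d\nu(x)\le C$, which implies the second.

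For \eqref{sm2}, note that $|\log(p_r(x,z)/p_r(y,z))|\le2|x-y|/r$ and
\[ P_rf(x)-P_rf(y)=\int(f(z)-f(y))\big(p_r(x,z)-p_r(y,z)\big)\,d\nu(z). \]
Hence, with $u=|x-y|/s$ and $\sigma(y)=\int|f(z)-f(y)|^2p_r(y,z)\,d\nu(z)$,
\[ |P_rf(x)-P_rf(y)|^2\le(e^{2us/r}-1)^2\sigma(y)\le4(s/r)^2u^2e^{u/2}\sigma(y). \]
Multiply by $p_s(x,y)\le e^{1-u}/\nu(B(x,s))$. Integrate first in $x$, using Lemma~\ref{cover}, and then in $y$.
\end{proof}

\begin{theorem}[Uniform bandwidth error]\label{bias}
For every compactly supported probability measure $\nu$ on $\R^n$, the operator $L^0_\nu$ has compact resolvent and its kernel consists of the constants. There are $C,\theta>0$, depending only on $n$ and $\beta$, such that
\[ \|R^\eps_\nu-R^0_\nu\|\le C\eps^\theta\qquad\text{for all such $\nu$ and all }0\le\eps<1. \]
\end{theorem}

\begin{proof}
The kernel consists of the constants because $p_r>0$. The operator $\bar P_r=(\log2)^{-1}\int_{r/2}^rP_s\,ds/s$ has a bounded kernel, so it is compact. By \eqref{sm1}, $\|f-\bar P_rf\|^2\le Cr^\beta\mathcal J^0(f)$. Thus the embedding of the form domain in $L^2(\nu)$ is a norm limit of compact operators, and $R^0_\nu$ is compact.

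For the estimate we may assume $0<\eps\le1/16$. Let $\|g\|=1$ and $u=R^\eps_\nu g$, so that $\|g-u\|\le1$. Put
\[ A(s)=s^{-\beta}e_s(u),\qquad I_\theta=\int_\eps^1s^{-\theta}A(s)\frac{ds}s<\infty . \]
Then $I_0=\mathcal J^\eps(u)\le1$. We first bound $I_\theta$ for some $\theta>0$.

For $r\in[8\eps,1]$ let $v=u-P_ru$, so that $\|v\|^2\le r^\beta A(r)$. We use the same symbols for quadratic forms and their bilinear forms. The resolvent equation gives
\[ \mathcal J^\eps(u,v)=\langle g-u,v\rangle\le r^\beta+A(r). \]
For $s\le r/8$, \eqref{sm2} gives
\[ e_s(u,v)\ge\tfrac12e_s(u)-\tfrac12e_s(P_ru)\ge\tfrac12e_s(u)-C(s/r)^2e_r(u). \]
For $s\ge r/8$, \eqref{sm1} gives
\[ s^{-\beta}|e_s(u,v)|\le Cs^{-\beta}e_s(u)^{1/2}\|v\|\le C(r/s)^{\beta/2}\big(A(s)+A(r)\big). \]
Combining the last three displays,
\[ \int_\eps^{r/8}A(s)\frac{ds}s\le C\Big(r^\beta+A(r)+\int_{r/8}^1(r/s)^{\beta/2}A(s)\frac{ds}s\Big). \]
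Let $0<\theta\le\beta/4$ and integrate against $r^{-\theta}dr/r$ over $[8\eps,1]$. By Fubini's theorem the left side becomes
\[ \int_\eps^{1/8}\frac{(8s)^{-\theta}-1}{\theta}A(s)\frac{ds}s\ge\frac{8^{-\theta}I_\theta-I_0}\theta\ge\frac{I_\theta/3-1}{\theta}. \]
The right side is at most $C_1(1+I_\theta)$, where $C_1$ depends only on $n$ and $\beta$. Fixing $\theta$ with $C_1\theta\le1/6$, we obtain $I_\theta\le7$.

Consequently there is $r\in[8\eps,16\eps]$ with $A(r)\le C\eps^\theta$. Put $f=P_ru$. The minimum of $\mathcal J^0(h)+\|h\|^2-2\langle g,h\rangle$ over $h$ is $-\langle g,R^0_\nu g\rangle$. Taking $h=f$ and completing the square around $u$ gives
\[ 0\le\langle g,(R^\eps_\nu-R^0_\nu)g\rangle\le\int_0^\eps s^{-\beta}e_s(f)\frac{ds}s+\mathcal J^\eps(f-u)+\|f-u\|^2, \]
where the first inequality holds because $\mathcal J^\eps\le\mathcal J^0$. The integral is at most $CA(r)$ by \eqref{sm2}. The other two terms are at most $C\eps^{-\beta}\|f-u\|^2\le CA(r)$ by \eqref{sm1}. Since $R^\eps_\nu-R^0_\nu$ is self-adjoint, the estimate follows.
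\end{proof}

Theorem~\ref{bias} also applies to empirical measures, and this is what decouples the bandwidth from the sample size. To compare operators on different spaces, suppose that $\nu_N\to\mu$ weakly. By Skorokhod's theorem there are $Y_N\sim\nu_N$ and $Y\sim\mu$ on one probability space $\Omega$ with $Y_N\to Y$ almost surely. Define isometries into $L^2(\Omega)$ by $U_Nf=f(Y_N)$ and $Uf=f(Y)$.

\begin{theorem}[Consistency for every measure]\label{consistency}
Let $\nu_N\to\mu$ weakly, where all the measures are probability measures on a fixed closed ball of $\R^n$. Let $\eps_N\in[0,1)$ tend to zero at any rate. Then
\[ \|U_NR^{\eps_N}_{\nu_N}U_N^*-UR^0_\mu U^*\|\to0 . \]
In particular, for each $j<\dim L^2(\mu)$, the $j$-th eigenvalue of $L^{\eps_N}_{\nu_N}$, counted from $j=0$, converges to that of $L^0_\mu$. For each eigenvalue of $L^0_\mu$, the spectral projection onto the eigenvalues approaching it converges in operator norm on $L^2(\Omega)$ to its eigenprojection.
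\end{theorem}

\begin{proof}
Fix $\eps\in(0,1)$ and write $\nu_\infty=\mu$, $Y_\infty=Y$ and $U_\infty=U$. On the ball, and for $r\in[\eps,1]$, the functions $q_r(x)$ of the measures $\nu_N$ are equicontinuous in $(r,x)$ and bounded below. Hence $J^\eps_{\nu_N}\to J^\eps_\mu$ uniformly. The degrees $d_N(x)=\int J^\eps_{\nu_N}(x,y)\,d\nu_N(y)$ also converge uniformly, and
\[ 1+d_N\ge1+\int_\eps^1r^{-\beta}\frac{dr}r\ge\tfrac12\eps^{-\beta}. \]

On $L^2(\Omega)$ let $D_N$ be multiplication by $d_N(Y_N)$, and let $\mathcal K_N$ be the integral operator with kernel $J^\eps_{\nu_N}(Y_N(\cdot),Y_N(\cdot))$. The operator $D_N-\mathcal K_N$ is nonnegative and is reduced by the range of $U_N$. It is a copy of $L^\eps_{\nu_N}$ on that range and equals $D_N$ on the orthogonal complement. So $S_N=(1+D_N-\mathcal K_N)^{-1}$ satisfies $\|S_N-U_NR^\eps_{\nu_N}U_N^*\|\le2\eps^\beta$. Moreover
\[ S_N=(1+D_N)^{-1}+(1+D_N)^{-1}\mathcal K_NS_N . \]
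The first term has norm at most $2\eps^\beta$. By dominated convergence, $\mathcal K_N\to\mathcal K_\infty$ in Hilbert--Schmidt norm and $D_N\to D_\infty$ strongly. Hence the self-adjoint contractions $(1+D_N)^{-1}$ and $S_N$ converge strongly. Since $\mathcal K_\infty$ is compact, the second term converges in norm. Therefore
\[ \limsup_{N\to\infty}\|U_NR^\eps_{\nu_N}U_N^*-UR^\eps_\mu U^*\|\le8\eps^\beta . \]
By Theorem~\ref{bias}, the upper limit of the norm in the statement is at most $8\eps^\beta+C\eps^\theta$. Now let $\eps\to0$. The spectral statements follow from norm convergence of self-adjoint operators to a compact limit.
\end{proof}

\subsection{Application to a finite data set}\label{data}

Let $\nu_N=N^{-1}\sum_{i=1}^N\delta_{x_i}$. The nonlocal algorithm forms the symmetric weights
\[ \mathsf J_{ij}=\int_\eps^1e^{-|x_i-x_j|/r}\Big(\frac1{\sum_le^{-|x_i-x_l|/r}}+\frac1{\sum_le^{-|x_j-x_l|/r}}\Big)\frac{dr}{r^{1+\beta}} \]
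and diagonalizes the graph Laplacian $f_i\mapsto\sum_j\mathsf J_{ij}(f_i-f_j)$, which is $L^\eps_{\nu_N}$. For a typical orbit of a compactly supported ergodic measure $\mu$, Birkhoff's theorem gives $\nu_N\to\mu$ weakly. Thus Theorem~\ref{consistency} applies with no assumption on the rate of mixing.

The same data fall under Theorem~\ref{collapse} as soon as $N$ exceeds a threshold depending on $\eps$ and on the orbit. This follows from the next lemma, proved in \ref{proofs}.

\begin{lemma}[Large samples]\label{samples}
If $\mu$ satisfies (II) and $\nu_N\to\mu$ weakly with $\supp\nu_N\subset\supp\mu$, then $W_\infty(\nu_N,\mu)\to0$.
\end{lemma}

\section{Planar strange attractors}\label{planar}

Let $(\Lambda,\mu)$ be as in Definition~\ref{defplanar}. By (S2), $W^u(x)\subset\Lambda$ for a.e.\ $x$, since the closed set $\Lambda$ has full length in $W^u(x)$.

Both branches of $W^u(x)\setminus\{x\}$ have infinite length for a.e.\ $x$. To see this, let $\ell(x)\in(0,\infty]$ be the length of the shorter branch. At almost every point of $\xi_1(x)$ with respect to arclength, the derivative of $T^m$ along the arc tends to infinity. Fatou's lemma on each side of $x$ gives $\ell(T^mx)\to\infty$. By Poincar\'e recurrence, $\ell=\infty$ a.e. We may therefore let $I_R(x)$ be the compact subarc of $W^u(x)$ that extends a length $R$ on each side of $x$.

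Path components of Borel subsets of $\R^2$, and the other sets defined below by the existence of paths, are analytic and hence universally measurable.

\begin{lemma}[Null path components]\label{null}
There is a compact invariant set $Z\subset\Lambda$ with $\mu(Z)=0$ such that every path component of $\Lambda\setminus Z$ has measure zero.
\end{lemma}

\begin{proof}
We first show that $\Lambda$ contains only finitely many Jordan curves. Let $O$ be the inside of such a curve. The set $O\setminus\Lambda$ is a union of components of $\R^2\setminus\Lambda$, and it is dense in $O$ because $\Lambda$ has empty interior. So $\overline O$, and with it the curve, is determined by a subset of a finite set.

Let $Z_0$ be the union of these curves. It is compact and invariant, and some power $T^p$ maps each curve to itself. If a curve had positive measure, it would have full measure by mixing. This is impossible, since a circle homeomorphism has zero entropy. Thus $\mu(Z_0)=0$.

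If all path components of $\Lambda\setminus Z_0$ are null, take $Z=Z_0$. Otherwise let $\mathcal C$ be a component of positive measure. Since $T$ permutes the components, mixing implies $T^m\mathcal C=\mathcal C$ for all large $m$. Hence $T\mathcal C=\mathcal C$ and $\mu(\mathcal C)=1$. The set $\mathcal C$ contains no Jordan curve, so any two of its points are joined by a unique arc $[x,y]\subset\mathcal C$, and finitely many points span a finite tree. In particular, the three arcs joining three points have a single common point $\operatorname{med}(x_1,x_2,x_3)$.

Let $x_1,x_2,\dots$ be independent with law $\mu$. The event $[x_1,x_2]\cap[x_3,x_4]=\emptyset$ is invariant under $T\times T\times T\times T$, which is ergodic, so its probability is $0$ or $1$. By symmetry, the corresponding events for the other two pairings have the same probability. If $[x_1,x_2]$ and $[x_3,x_4]$ are disjoint, then $[x_1,x_3]$ and $[x_2,x_4]$ both contain the bridge between them. So the common probability is $0$.

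The points $\operatorname{med}(x_1,x_2,x_3)$ and $\operatorname{med}(x_1,x_2,x_4)$ lie on $[x_1,x_2]$. If the first is strictly nearer to $x_1$ along this arc, then $[x_1,x_3]\cap[x_2,x_4]=\emptyset$. If the second is, then $[x_1,x_4]\cap[x_2,x_3]=\emptyset$. Hence the two points coincide almost surely. Changing one variable at a time gives $\operatorname{med}(x_1,x_2,x_3)=\operatorname{med}(x_4,x_5,x_6)$ almost surely.

The median is therefore almost surely a constant $z$, and $Tz=z$ because the median commutes with $T$. Since $z\in[x_1,x_2]$ almost surely, almost no pair of points is joined by a path in $\mathcal C\setminus\{z\}$. Take $Z=Z_0\cup\{z\}$.
\end{proof}

\begin{theorem}[Paths follow unstable manifolds]\label{paths}
Let $(\Lambda,\mu)$ be a planar strange attractor. For a.e.\ $x$ and all $R>0$, every path in $\Lambda$ of length at most $R$ that starts at $x$ ends in $I_R(x)$. Moreover $\mu(W^u(x))=0$ for a.e.\ $x$.
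\end{theorem}

\begin{proof}
A \emph{triod} is a homeomorphic image of the letter Y. By Moore's theorem \cite{Moo}, every family of disjoint triods in the plane is countable. So only countably many path components of $\Lambda\setminus Z$ contain a triod, and their union is null by Lemma~\ref{null}.

Take a typical $x$ outside this union and outside $Z$. If $W^u(x)$ met $Z$, then (S1) would give $\dist(T^{-m}x,Z)\to0$, contrary to the recurrence of $x$. Hence $W^u(x)$ lies in the path component of $x$ in $\Lambda\setminus Z$. In particular it is null.

A path contains an arc with the same endpoints and no greater length. So let $\sigma:[0,1]\to\Lambda$ be an arc of length at most $R$ with $\sigma(0)=x$, and let $I=I_{R+1}(x)$. If $\sigma$ is contained in $I$, then it is a subarc of $I$ and ends in $I_R(x)$.

Suppose it is not, and let $t_0=\sup\{t:\sigma[0,t]\subset I\}$. By the length bound, $\sigma(t_0)$ is not an endpoint of $I$. Choose $t>t_0$ with $\sigma(t)\notin I$, so close to $t_0$ that $\sigma[t_0,t]$ avoids $Z$ and the endpoints of $I$. Let $t_1$ be the last time in $[t_0,t]$ at which $\sigma$ lies in $I$. Then $I\cup\sigma[t_1,t]$ is a triod in the path component of $x$, which is a contradiction.
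\end{proof}

\begin{remark}[Graph distances diverge]{\rm
Join points of $\Lambda$ that are within distance $\delta$, and consider shortest path distances as in \cite{ABH}. If the distance from $x$ to $y$ stays bounded along a sequence $\delta\to0$, then the Arzel\`a--Ascoli theorem gives a rectifiable path from $x$ to $y$ in $\Lambda$. By Theorem~\ref{paths}, the graph distance therefore tends to infinity for $\mu\times\mu$-a.e.\ pair, however many data are used.}
\end{remark}

\begin{proposition}\label{planarI}
Every planar strange attractor satisfies (I).
\end{proposition}

\begin{proof}
Since $\mu$ has no atoms, there are $b,s>0$ and compact sets $B_0,\dots,B_k\subset\Lambda$ with $\mu(B_i)\ge3b$ and mutual distances at least $s$. Let $R>0$. By (S1) and Theorem~\ref{paths}, there are an integer $m$ and a set of points $x$, of measure at least $1-b$, for which the conclusion of that theorem holds and $\diam T^{-m}I_{3R}(x)<s$. Choose compact subsets $A_i$ of this set with $A_i\subset T^mB_i$ and $\mu(A_i)\ge b$.

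No path in $\Lambda$ of length at most $3R$ joins $A_i$ to $A_j$ for $i\ne j$. Indeed, the images of its endpoints under $T^{-m}$ would lie in $B_i$ and $B_j$ and be closer than $s$. By the Arzel\`a--Ascoli theorem, the same holds for paths in some open neighborhood $O$ of $\Lambda$.

Let $d_O$ be the length distance in $O$, and put $f_i=(1-d_O(\cdot,A_i)/R)_+$. Each $f_i$ is locally $1/R$-Lipschitz on $O$ and equals $1$ on $A_i$. Near each point of $O$, at most one $f_i$ is nonzero. For a unit vector $(c_0,\dots,c_k)$, the function $\sum c_if_i$ is thus locally $1/R$-Lipschitz, and its squared $L^2(\mu)$ norm is at least $b$.

Mollify the $f_i$ at a small scale and multiply by a cutoff equal to $1$ near $\Lambda$. This gives a $(k+1)$-dimensional subspace of $C^1_c(\R^2)$ whose nonzero elements satisfy $\int|\nabla f|^2d\mu<2(bR^2)^{-1}\int f^2d\mu$. Since $b$ does not depend on $R$, (I) follows.
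\end{proof}

\begin{proposition}\label{planarII}
Every planar strange attractor satisfies (II).
\end{proposition}

\begin{proof}
Fix $m$, and let $\gamma=\xi_m(x)$ be a typical atom, with length $|\gamma|$ and conditional measure $\mu_x$. By (S2), inequality \eqref{haj} holds on a subset of $\gamma$ of full length. For $\eps\le|\gamma|$, cut $\gamma$ into consecutive arcs $\gamma_i$ of a common length in $[\eps/8,\eps/4]$. Let $a_i$ be the arclength average of $f_\eps$ on $\gamma_i$. Averaging \eqref{haj} gives
\[ |a_i-a_{i+1}|\le8\int_{\gamma_i\cup\gamma_{i+1}}G_\eps\,ds,\qquad\int_{\gamma_i}|f_\eps-a_i|\,ds\le2\eps\int_{\gamma_i}G_\eps\,ds. \]
Summing, we get $\int_\gamma|f_\eps-a_1|\,ds\le18|\gamma|\int_\gamma G_\eps\,ds$. The density bounds in (S2) then give
\[ \int\Big|f_\eps-\int f_\eps\,d\mu_x\Big|\,d\mu_x\le C(x)\int G_\eps\,d\mu_x, \]
where $C(x)<\infty$ does not depend on $\eps$.

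The right side tends to zero in probability, and the left side is at most $2$. Hence $f_\eps-\mathbb E[f_\eps\mid\xi_m]\to0$ in $L^1(\mu)$. Every weak limit point of $f_\eps$ is therefore measurable with respect to each $\xi_m$, and is constant by (S3).
\end{proof}

\section{The Lorenz attractor}\label{lorenz}

Let $(\Lambda,\mu)$ be as in Definition~\ref{deflorenz}, with $\gamma_u>2\gamma_s$. By \eqref{ratio} this includes the classical attractor. Planar topology is no longer available, so we construct test functions from the flow. We first show that only derivatives along $E$ cost energy. Let $\Pi(x)$ be the orthogonal projection onto $E(x)$.

\begin{lemma}[Removal of the normal derivative]\label{relax}
For $f\in C^1_c(\R^3)$ there are $f_j\in C^1_c(\R^3)$ with $f_j\to f$ and $\nabla f_j\to\Pi\nabla f$ in $L^2(\mu)$.
\end{lemma}

\begin{proof}
Let $(h,v)\in L^2(\mu)\times L^2(\mu;\R^3)$ be orthogonal to $(g,\nabla g)$ for every $g\in C^1_c(\R^3)$. We must show that it is orthogonal to $(f,\Pi\nabla f)$. It suffices to prove that $v\in E$ a.e.

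The orthogonality says that $\operatorname{div}(v\mu)=h\mu$, so $S_1=v\mu$ is a normal $1$-current. So is $S_2=V\mu$, whose divergence vanishes because $\mu$ is invariant. Orient the arcs in (L2) measurably, let $[\xi(x)]$ be the current of integration along $\xi(x)$, and set
\[ S_3=\int\frac{[\xi(x)]}{1+\operatorname{length}\xi(x)}\,d\mu(x). \]
This current has mass at most $1$, and its divergence has mass at most $2$. The arcs are disjoint, so no cancellation occurs and $\vec S_3$ is their unit tangent. By (L2), $\mu\ll|S_3|$.

On the set $A=\{v\notin E\}$ the three directions span $\R^3$ a.e., and $\mu|_A\ll|S_i|$ for each $i$. By Theorem~\ref{dpr}, $\mu|_A$ is absolutely continuous. Since $\Lambda$ has zero volume, $\mu(A)=0$.
\end{proof}

The backward flow contracts area in $E$, but it can stretch vectors of $E$ without bound when an orbit passes near the origin. The condition $\gamma_u>2\gamma_s$ makes this stretching square integrable.

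\begin{lemma}[Backward derivative]\label{backward}
There are $G\in L^2(\mu)$ and functions $g_t$, $t\in\mathbb N$, with $g_t\to0$ in $L^2(\mu)$, such that for a.e.\ $x$ and every unit vector $v\in E(x)$ we can write
\[ D\varphi_{-t}(x)v=\alpha V(\varphi_{-t}x)+z\qquad\text{with }|\alpha|\le G(x),\quad|z|\le g_t(x). \]
\end{lemma}

\begin{proof}
Fix $\kappa\in(\gamma_s,\gamma_u/2)$. The spectral radius of $D\varphi_{-1}(0)$ on $E(0)$ is $e^{\gamma_s}$. Since $E$ is continuous, there are a norm on $\R^3$ and an open neighborhood $\mathcal U$ of the origin such that $D\varphi_{-1}|_{E(y)}$ has norm at most $e^\kappa$ for $y\in\Lambda\cap\mathcal U$. Shrink $\mathcal U$ so that $\varphi_s\mathcal U$ misses $\Sigma$ for $0\le s\le1$. Let $\ell(y)$ be the least integer $s\ge1$ with $\varphi_{-s}y\notin\mathcal U$. Then
\begin{equation}\label{passage}
\|D\varphi_{-s}|_{E(y)}\|\le Ce^{\kappa\ell(y)}\qquad\text{for integers }0\le s\le\ell(y).
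\end{equation}
If $\ell(y)>t$ for an integer $t\ge1$, then $\varphi_{-s}y\notin\Sigma$ for all $0\le s\le t$. By (L3),
\[ \mu(\ell>t)\le C\int(\tau-t)_+\,d\mu_\Sigma\le Ce^{-\gamma_ut}. \]
Since $2\kappa<\gamma_u$, we have $e^{\kappa\ell}\in L^2(\mu)$. Put $h_s(x)=e^{-\chi s}e^{\kappa\ell(\varphi_{-s}x)}$. By invariance of $\mu$ and the triangle inequality, $\sum_{s\ge0}h_s\in L^2(\mu)$.

Fix $x$ at which this series converges. Define $s_0=0$ and $s_{j+1}=s_j+\ell(\varphi_{-s_j}x)$. Write $D\varphi_{-s_j}v=\alpha_jV+b_j$, where $\alpha_0=0$, $b_0=v$, and $b_j\perp V$ for $j\ge1$. The derivative of the flow carries $V$ to $V$, so the area estimate in (L1) gives, for $j\ge1$,
\[ |b_j|\,|V(\varphi_{-s_j}x)|\le Ce^{-\chi s_j}|v\wedge V(x)|. \]
Since $|V|\ge c$ on $\Lambda\setminus\mathcal U$, we get $|b_j|\le Ce^{-\chi s_j}$ for all $j\ge0$.

For integers $s_j\le t\le s_{j+1}$, \eqref{passage} now shows that $D\varphi_{-t}v=\alpha_jV+z$ with $|z|\le Ch_{s_j}(x)$. Taking $t=s_{j+1}$ and projecting onto $V$ gives $|\alpha_{j+1}-\alpha_j|\le Ch_{s_j}(x)$. So we may take $G=C\sum_sh_s$, and $g_t=Ch_{s_j}$ for $s_j\le t<s_{j+1}$. We have $g_t\le G$ and $g_t\to0$ a.e., so $g_t\to0$ in $L^2(\mu)$.
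\end{proof}

\begin{proposition}\label{lorenzprop}
Every Lorenz attractor with $\gamma_u>2\gamma_s$ satisfies (I) and (II).
\end{proposition}

\begin{proof}
We begin with (I). Fix $k$ and $S>0$. The flow is ergodic, and by (L2) the measure is not carried by a closed orbit. By the Rokhlin lemma for flows \cite{Lin}, for every $H>0$ there is a tower of orbit segments of duration $H$, of measure at least $1/2$, on which the height $s\in[0,H)$ is uniformly distributed.

For $0\le i\le k$, let $u_i=\sin(\pi(i+1)s/H)$ on the tower and $u_i=0$ elsewhere. These functions are orthogonal, with $\|u_i\|^2\ge1/4$ and $|u_i\circ\varphi_t-u_i|\le\pi(k+1)|t|/H$. Approximate $u_i$ in $L^2(\mu)$ by a smooth function $\tilde u_i$ with $|\tilde u_i|\le1$, and define near $\Lambda$
\[ f_i=\frac1S\int_0^S\tilde u_i\circ\varphi_t\,dt. \]
Then $|V\cdot\nabla f_i|\le2/S$ and $\|f_i-u_i\|\le\pi(k+1)S/H+\|\tilde u_i-u_i\|$. Take $H$ large and the approximation close. Then every $f=\sum c_if_i$ with $\sum c_i^2=1$ satisfies
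\[ \|f\|^2\ge\tfrac18,\qquad\sup_\Lambda|V\cdot\nabla f|\le2\sqrt{k+1}/S . \]

The function $f\circ\varphi_{-t}$ has the same norm as $f$. By Lemma~\ref{backward},
\[ \|\Pi\nabla(f\circ\varphi_{-t})\|\le\frac{2\sqrt{k+1}}S\|G\|+\|g_t\|\sup_\Lambda|\nabla f| . \]
The function $G$ does not depend on $S$. Choosing first $S$ and then $t$ large makes the right side as small as we wish, uniformly over unit vectors $(c_i)$. Multiply each $f_i\circ\varphi_{-t}$ by a cutoff equal to $1$ near $\Lambda$ and apply Lemma~\ref{relax} to it. Sufficiently close approximations span the subspace required in (I).

For (II), fix $t>0$ and let $m=\lceil2t\sup_\Lambda|V|/\eps\rceil$. Then $|\varphi_{t/m}x-x|\le\eps/2$ on $\Lambda$. By \eqref{haj} and the invariance of $\mu$,
\[ \int|f_\eps\circ\varphi_t-f_\eps|\,d\mu\le m\int|f_\eps\circ\varphi_{t/m}-f_\eps|\,d\mu\le2m\eps\int G_\eps\,d\mu\to0 . \]
Every weak limit point of $f_\eps$ is therefore invariant under the flow, and is constant by ergodicity.
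\end{proof}

This completes the proof of Theorem~\ref{collapse}.

\section{Conclusion and future work}\label{conclusion}

On a manifold, the choice between a local and a nonlocal kernel determines the order of the limiting operator. For the attractors and normalizations studied here, it determines whether the eigenvectors have a useful limit at all. A local kernel sees a single scale, at which the attractor separates into long strands, and its leading eigenvectors lose all information about position. The multiscale kernel keeps every larger scale in the energy, which gives compactness for any compactly supported measure.

Several questions remain. Theorem~\ref{collapse} has no rate, and the sheets of the Lorenz attractor are so close together that the collapse may be hard to observe at practical bandwidths. The theorem also leaves open methods in which the number of eigenvectors grows as $\eps\to0$. We do not know whether it extends to the density-removing normalization or to nearest neighbor bandwidths, or whether the condition $\gamma_u>2\gamma_s$ is necessary. On the nonlocal side, $L^0_\mu$ depends on the embedding of the data. It would be useful to find the best exponent in Theorem~\ref{bias} and to obtain sampling rates along mixing orbits.

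\appendix

\section{Proofs of auxiliary lemmas}\label{proofs}

\begin{proof}[Proof of Lemma~\ref{cover}]
Partition $\R^n$ into congruent cubes $Q$ of diameter $r$. For $x\in Q$ we have $\nu(B(x,r))\ge\nu(Q)$. So the integral over $Q$ is at most $e^{-a\dist(y,Q)/r}$, and the sum of these numbers is at most $C(n,a)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{examples}]
In case (a), every bounded invariant measurable set has zero area. This applies to $\Lambda$, which therefore has empty interior. It also applies to the union of the bounded components of $\R^2\setminus\Lambda$, which is open and hence empty.

In case (b), choose a compact smooth surface $N'$ with $TN\subset N'\subset N$, and let $b$ be the number of its boundary circles. The sets $T^mN'$ decrease to $\Lambda$, and each has a complement with at most $b$ components. The increasing union $\R^2\setminus\Lambda$ of these complements has at most $b$ components as well.
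\end{proof}

\begin{proof}[Proof of Lemma~\ref{weights}]
We claim that, for both normalizations,
\begin{equation}\label{wb}
\int_Qw\,d\nu\le C\nu(Q)^{1/2},\qquad w\ge cM^{-1/2}.
\end{equation}
For the first normalization this follows from $c\,\nu(Q)\le\int K_\eps(x,y)\,d\nu(y)\le CM(x)$ for $x\in Q$. For the second, $c(\int_Qw\,d\nu)^2\le\int_Q\int_QW\,d\nu\,d\nu\le\nu(Q)$. The Cauchy--Schwarz inequality then gives
\[ \frac1{w(x)}\le C\sum_Qe^{-a\dist(x,Q)/\eps}\nu(Q)^{1/2}\le CM(x)^{1/2}. \]

The first bound in \eqref{wb} implies \eqref{Wup}. The second implies \eqref{Wlow}, because $M(y)\le e^{2a}M(x)$ when $|x-y|\le2\eps$.

Finally, $M\le1$ gives $w\ge c$. Hence $w\le C/m$ and $D\ge cm$ in both cases. For fixed $\eps$, the function $m$ is bounded below on the compact set $\supp\nu$. So $H$ has a bounded kernel with respect to the finite measure $D\nu$, and is compact.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{samples}]
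The set $S=\supp\mu$ is connected. Otherwise the indicator of a nonempty proper clopen subset would violate (II), with $G_\eps=0$. Fix $\delta>0$ and let $b=\inf_{z\in S}\mu(B(z,\delta/4))>0$. Write $A^r$ for the closed $r$-neighborhood of $A$, and fix $0<\rho<\min(b,\delta/4)$. For large $N$, weak convergence gives $\nu_N(A)\le\mu(A^\rho)+\rho$ for all closed sets $A$.

Let $A\subset S$ be closed and nonempty. If $A^\delta$ does not contain $S$, then connectedness gives $z\in S$ with $\dist(z,A)=\delta/2$. The ball $B(z,\delta/4)$ lies in $A^\delta\setminus A^\rho$, so $\mu(A^\delta)\ge\mu(A^\rho)+b\ge\nu_N(A)$. The inequality $\nu_N(A)\le\mu(A^\delta)$ is trivial if $A^\delta$ contains $S$. By Strassen's theorem \cite{Str}, these inequalities imply $W_\infty(\nu_N,\mu)\le\delta$.
\end{proof}

\end{document}
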